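# Spectral Approximation in Contrastive Representation Learning: A Sharp Threshold without Bounded Truncations

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning (CRL) fits the pointwise mutual information (PMI) of two modalities by an inner product of $D$-dimensional encoders. Li, Zhang, Ying and Zhou (2026) bound the resulting approximation error by the spectral tail $\sum_{i>D}\lambda_i$ of the PMI operator. Their bound assumes that the truncated spectral expansion is uniformly bounded, and its constant is exponential in that bound. We study what the spectrum alone guarantees. For every trace-class PMI operator with a bounded density ratio, we prove an explicit error bound with no condition on the singular functions. When $\lambda_i\asymp i^{-\gamma}$ with $\gamma>2$, it gives the rate $D^{1-\gamma}$. This rate is optimal, and spectral truncation can fail to attain it. For every $1<\gamma<2$, we construct a continuous density on the unit square, arbitrarily close to the uniform one, whose approximation error decays more slowly than every power of $D$. Together with a bound at the endpoint, this shows that the decay $\lambda_i\asymp i^{-\gamma}$ guarantees a polynomial rate if and only if $\gamma\ge2$.

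## 1 Introduction

Contrastive representation learning is a standard method for pretraining vision and multimodal models (Chen et al., 2020; Radford et al., 2021). Given two modalities $\mathcal X,\mathcal Y$ with joint density $p$ and marginals $p_{\mathcal X},p_{\mathcal Y}$, it seeks a score $s$ with small contrastive risk

$$
\mathcal L(s)=\mathbb E_{(x,y)\sim p}\,\tau\log \mathbb E_{y'\sim p_{\mathcal Y}}\exp\Big(\frac{s(x,y')-s(x,y)}{\tau}\Big),
$$

where $\tau>0$ is the temperature. The minimum $\mathcal L^*$ is attained at $\tau h$, where $h=\log\frac{p}{p_{\mathcal X}p_{\mathcal Y}}$ is the PMI. Practical scores have the form $f(x)^\top g(y)$ with $f(x),g(y)\in\mathbb R^D$. We write $\mathcal A_D$ for the infimum of their excess risk.

Let $\sigma_i=\sqrt{\lambda_i}$ be the singular values of the integral operator with kernel $h$, and let $h_D$ be its rank-$D$ spectral truncation. Li et al. (2026, Theorem 4.3 and its proof) consider a continuous PMI on compact domains with $e^h\le\alpha$, and show that

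$$
\|\tau h_D\|_\infty\le B\quad\Longrightarrow\quad \mathcal A_D\le\frac{\alpha\tau e^{2B/\tau}}{2}\sum_{i>D}\lambda_i. \tag{1}
$$

If $\lambda_i\asymp i^{-\gamma}$ with $\gamma>1$, and one $B$ works for all $D$, this gives $\mathcal A_D\lesssim D^{1-\gamma}$ (their Corollary 4.4).

The hypothesis in (1) concerns the singular functions and cannot be read from the spectrum. Truncations of a bounded kernel can be very large on small sets, and the contrastive risk exponentiates those values. This leads to the following question.

> **When does spectral decay of the PMI operator, with no control of its singular functions, guarantee a small contrastive approximation error?**

Our contributions are as follows.

- **A bound from the spectrum alone.** If $e^h\le\alpha$, then $\mathcal A_D\le\frac{1.6\alpha\tau}{D-k-1}(\sum_{i>k}\sigma_i)^2$ for every $0\le k\le D-2$. This gives $\mathcal A_D\lesssim\sum_{i>D}\lambda_i$ under polynomial decay with $\gamma>2$, and under exponential or stretched exponential decay. The bound $B$, continuity and compactness are all removed.
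- **Optimality.** For $\gamma>2$, the rate $D^{1-\gamma}$ cannot be improved in general. The truncation $\tau h_D$ can have excess risk as large as $D^{-\gamma/2}$, so a different score is needed to attain it.
- **A sharp threshold.** For each $1<\gamma<2$, there is a fixed continuous density with $\lambda_i\asymp i^{-\gamma}$ and $\mathcal A_D\ge\exp(-C\sqrt{\log D}\,\log\log D)$. At $\gamma=2$, a polynomial rate still holds.

## 2 Related Work

The closest result is (1), and we adopt the PMI operator framework of Li et al. (2026). Stuart and Wolf (2026) study the expressivity of multimodal contrastive models, including a Kullback–Leibler (KL) lower bound derived from a rank obstruction.

For softmax models on a finite alphabet, Golowich, Liu and Shetty (2025) and Conangla Planes (2026) bound the KL error by spectral tails. These upper bounds sum the squared score error over the alphabet. When errors are averaged, as they are here, the constants grow with the alphabet size. Modell (2024) bounds the entrywise error of spectral truncation under additional hypotheses on the eigenfunctions. Malykhin (2022) shows that low-rank approximation in $L_p$ can differ greatly from that in $L_2$.

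Our proofs use several established ideas. Keeping the leading terms of an expansion and compressing the rest is standard in nonlinear approximation (DeVore and Temlyakov, 1995). Compression by sampling goes back to Maurey (see Pisier, 1981), and Udell and Townsend (2019) use random projections for entrywise matrix approximation. We sample with the rounding scheme of Krivine (1977; see Alon and Naor, 2006), and add a rank-one correction suited to the contrastive risk. The lower bound turns a function orthogonal to low-degree polynomials into a kernel of small operator norm, as in the pattern matrix method (Sherstov, 2011). That function comes from truncating a likelihood ratio, as in pseudo-calibration (Barak et al., 2019).

## 3 Problem Formulation

**Notations.** Let $P_{\mathcal X},P_{\mathcal Y}$ be the marginal distributions on $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$. Expectations $\mathbb E$ without a subscript, and norms $\|\cdot\|_q$ of kernels, refer to the *product* of the marginals. Constants in $\lesssim,\gtrsim,\asymp$ may depend on $\alpha$, $\tau$ and the constants of the stated spectral decay, but not on $D$.

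**Population target and PMI operator.** Write $r=p/(p_{\mathcal X}p_{\mathcal Y})$ and $h=\log r$. We assume the following throughout.

**Assumption 3.1.** We have $h\in L_2(P_{\mathcal X}\otimes P_{\mathcal Y})$ and $r\le\alpha$ for some $\alpha>1$.

No positive lower bound on $r$ is required. The PMI operator $f\mapsto\mathbb E_x[h(x,\cdot)f(x)]$ is Hilbert–Schmidt. Hence there are orthonormal systems $\{\psi_i\},\{\phi_i\}$ and numbers $\sigma_1\ge\sigma_2\ge\dots\ge0$ with

$$
h(x,y)=\sum_{i\ge1}\sigma_i\psi_i(x)\phi_i(y)\quad\text{in }L_2.
$$

We put $\lambda_i=\sigma_i^2$ and denote the sum of the first $N$ terms by $h_N$. The operator is *trace class* if $\sum_i\sigma_i<\infty$. When $\lambda_i\asymp i^{-\gamma}$, this means $\gamma>2$.

**Representation class and approximation error.** Define

$$
\mathcal S_D=\{f(x)^\top g(y)\mid f:\mathcal X\to\mathbb R^D,\ g:\mathcal Y\to\mathbb R^D\text{ measurable}\},\qquad
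\mathcal A_D=\inf_{s\in\mathcal S_D}[\mathcal L(s)-\mathcal L^*],
$$

where $\mathcal L^*=-\tau\mathbb E[rh]$. Members of $\mathcal S_D$ are said to have rank at most $D$.

## 4 Approximation Analysis with Trace-Class PMI Operators

Our first result replaces the hypothesis in (1) by summability of the singular values. The proofs for this section are in Appendix A.

**Theorem 4.1 (Approximation error from the spectrum alone).** *Let Assumption 3.1 hold. For all integers $0\le k\le D-2$,*

$$
\mathcal A_D\le\frac{1.6\,\alpha\tau}{D-k-1}\Big(\sum_{i>k}\sigma_i\Big)^2. \tag{2}
$$

*Moreover, if $N\ge k$ and $h_N\le b$ almost everywhere, then*

$$
\mathcal A_D\le\frac{1.6\,\alpha\tau}{D-k-1}\Big(\sum_{k<i\le N}\sigma_i\Big)^2+\frac\tau2\max\{\alpha,e^b\}\sum_{i>N}\lambda_i. \tag{3}
$$

*When $N=k$, the first term of (3) is omitted and any $k\le D$ is allowed.*

The case $N=k=D$ of (3) contains (1). The main statement is (2). Its encoders use $k$ coordinates for the leading singular functions and $D-k-1$ coordinates for an unbiased random estimate of the entire remaining expansion. The last coordinate lowers the score wherever this estimate is noisy. The correction is cheap because the risk grows only linearly when a score is too low.

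**Corollary 4.2.** *Let Assumption 3.1 hold. Suppose that $\lambda_i\asymp i^{-\gamma}$ with $\gamma>2$, or that $\lambda_i\asymp\exp(-ci^\beta)$ with $c>0$ and $0<\beta\le1$. Then*

$$
\mathcal A_D\lesssim\sum_{i>D}\lambda_i.
$$

*For $\gamma>2$, the one-sided condition $\lambda_i\lesssim i^{-\gamma}$ already gives $\mathcal A_D\lesssim D^{1-\gamma}$.*

This corollary cannot be obtained from a better analysis of spectral truncation.

**Proposition 4.3 (Spectral truncation can be suboptimal).** *For every $\gamma>2$, there is a distribution on a product of compact subsets of $\mathbb R$ with continuous PMI, $r\le2$ and $\lambda_i\asymp i^{-\gamma}$, such that along a sequence $D\to\infty$,*

$$
\|h_D\|_\infty\to\infty\qquad\text{and}\qquad\mathcal L(\tau h_D)-\mathcal L^*\gtrsim D^{-\gamma/2}.
$$

For this distribution, no single $B$ in (1) works for all $D$, while Corollary 4.2 gives the faster rate $D^{1-\gamma}$.

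**Remark 4.4 (Neural encoders).** All our upper bounds remain valid when the infimum defining $\mathcal A_D$ is restricted to ReLU encoders with two hidden layers, unrestricted width and the same output dimension $D$. See Appendix A.1.

## 5 Lower Bounds and the Threshold at $\gamma=2$

We now show that the polynomial rate in Corollary 4.2 is optimal, and that no polynomial rate survives below $\gamma=2$.

**Theorem 5.1 (Lower bounds).** *Let $\alpha>1$ and $\gamma\in(1,\infty)\setminus\{2\}$. There is a continuous density $p$ on $[0,1]^2$ with uniform marginals, $1/\alpha\le p\le\alpha$ and $\lambda_i\asymp i^{-\gamma}$, such that the following holds for all sufficiently large $D$.*

1. *If $\gamma>2$, then $\mathcal A_D\gtrsim D^{1-\gamma}$.*
2. *If $1<\gamma<2$, then $\mathcal A_D\ge\exp(-C\sqrt{\log D}\,\log\log D)$ for a constant $C$.*

The proof is in Appendix B. The density in part 2 satisfies every hypothesis of Corollary 4.4 of Li et al. (2026) except the bound on the truncations. That hypothesis therefore cannot be dropped when $\gamma<2$.

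The construction for part 2 starts from a low-rank polynomial kernel and deletes its rare large values. The deletion is small in $L_2$, so the spectral decay is preserved. However, any low-rank score that closely matches the remaining values must also be large on the deleted pairs, and the exponential in the risk detects this.

The next result shows that the endpoint belongs to the polynomial side, and that the error still tends to zero uniformly below it. The proof is in Appendix C.

**Theorem 5.2 (Rates outside the trace class).** *Let Assumption 3.1 hold and $\lambda_i\lesssim i^{-\gamma}$. For $D\ge2$, we have $\mathcal A_D\lesssim D^{-1/5}$ if $\gamma=2$, and $\mathcal A_D\lesssim1/\log D$ if $1<\gamma<2$.*

| Decay $\lambda_i\asymp i^{-\gamma}$ | Upper bound for every distribution | Lower bound for some distribution |
|---|---|---|
| $\gamma>2$ | $D^{1-\gamma}$ | $D^{1-\gamma}$ |
| $\gamma=2$ | $D^{-1/5}$ | not addressed |
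| $1<\gamma<2$ | $1/\log D$ | $\exp(-C\sqrt{\log D}\log\log D)$ |

*Table 1: Approximation error under Assumption 3.1 and spectral decay alone.*

## 6 Conclusion

Under a bounded density ratio, the decay $\lambda_i\asymp i^{-\gamma}$ guarantees a polynomial approximation rate exactly when $\gamma\ge2$. The best guaranteed exponent is $\gamma-1$ for $\gamma>2$ and zero for $1<\gamma<2$. Two finer questions remain open: the best exponent at $\gamma=2$, and the exact subpolynomial order for $1<\gamma<2$.

## Appendix A. Proofs in Section 4

### A.1 Reduction to a pointwise loss

Define

$$
\Psi(v)=e^v-1-v,\qquad\ell(u,h)=e^h\Psi(u-h)=e^u-e^h-e^h(u-h)\ge0,
$$

and put $\mathcal R(u)=\mathbb E\,\ell(u,h)$ and $\rho_D=\inf_{u\in\mathcal S_D}\mathcal R(u)$. Taylor's theorem and direct evaluation give

$$
\ell(u,h)\le\tfrac12\max\{\alpha,e^u\}(u-h)^2,\qquad\ell(0,h)\le1+\alpha\log\alpha. \tag{4}
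$$

**Lemma A.1.** *We have $\tau\rho_{D+1}\le\mathcal A_D\le\tau\rho_D$.*

*Proof.* Let $u\in\mathcal S_D$ and $Z(x)=\mathbb E_ye^{u(x,y)}$. If $Z=\infty$ with positive probability, then $\mathcal L(\tau u)=\infty$. In that case $\mathcal R(u)=\infty$ as well, since $\ell(u,h)\ge e^u/2-\alpha$.

Otherwise, using $\mathbb E_yr=1$,

$$
\frac{\mathcal L(\tau u)-\mathcal L^*}{\tau}=\mathbb E_x\big[\log Z-\mathbb E_y\,r(u-h)\big],\qquad
\mathcal R(u)=\mathbb E_x\big[Z-1-\mathbb E_y\,r(u-h)\big]. \tag{5}
$$

The first expression is unchanged when $u$ is replaced by $u-\log Z\in\mathcal S_{D+1}$. Since $\log Z\le Z-1$, with equality at $Z=1$, we obtain

$$
\mathcal L(\tau u)-\mathcal L^*=\tau\mathcal R(u-\log Z)\le\tau\mathcal R(u).
$$

Taking infima proves both inequalities. ∎

*Proof of Remark 4.4.* Each of our upper bounds is proved for $\tau\rho_D$. Let $\mathcal R(f^\top g)<\infty$. Set $f$ and $g$ to zero wherever their respective norms exceed $M$. By (4), this raises $\mathcal R$ by at most $o(1)$ as $M\to\infty$.

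By Lusin's theorem and universal approximation on compact sets (Leshno et al., 1993), a bounded measurable encoder is an almost-everywhere limit of ReLU networks with one hidden layer. A second hidden layer clips the outputs to a fixed range containing that of the encoder. Dominated convergence then applies to $\mathcal R$. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Let $c_0=\log(1+\sqrt2)$ and $\kappa=\pi/(2c_0)$. Note that $\kappa^2/2<1.6$.

**Lemma A.2 (Krivine, 1977).** *For a separable real Hilbert space, there are jointly measurable random signs $\xi(a),\eta(b)\in\{-1,1\}$, indexed by unit vectors, with $\kappa\,\mathbf E[\xi(a)\eta(b)]=\langle a,b\rangle$. Here $\mathbf E$ is expectation over the signs.*

*Proof.* We recall the construction. Put

$$
S(a)=\bigoplus_{j\ge0}\Big(\frac{c_0^{2j+1}}{(2j+1)!}\Big)^{1/2}a^{\otimes(2j+1)},
$$

and define $S'$ by inserting $(-1)^j$ in the $j$th summand. Both maps produce unit vectors, because $\sinh c_0=1$. They satisfy $\langle S(a),S'(b)\rangle=\sin(c_0\langle a,b\rangle)$.

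In an orthonormal basis, pair $S(a)$ and $S'(b)$ with one sequence of independent standard Gaussians. Let $\xi(a),\eta(b)$ be the signs of the two series, with value $1$ when a series diverges or vanishes. Signs of standard jointly Gaussian variables with correlation $\varrho$ have expected product $\frac2\pi\arcsin\varrho$. Since $c_0<\pi/2$, the claim follows. ∎

**Lemma A.3 (Compression).** *Let $u(x,y)=u_0(x,y)+\langle U(x),V(y)\rangle$, where $u_0\in\mathcal S_k$ and $U,V$ are square-integrable maps into a separable Hilbert space. For every integer $m\ge1$,*

$$
\rho_{k+m+1}\le\mathcal R(u)+\frac{\alpha\kappa^2}{2m}\,\mathbb E\|U\|^2\,\mathbb E\|V\|^2.
$$

*Proof.* Apply $m$ independent copies of Lemma A.2 to the directions of $U(x)$ and $V(y)$, assigning a fixed direction to the zero vector. This gives signs $\xi_j(x),\eta_j(y)$. Put $G(x,y)=\kappa\|U(x)\|\|V(y)\|$ and

$$
\widetilde u=u_0+\frac Gm\sum_{j=1}^m\xi_j(x)\eta_j(y)-\frac{G^2}{2m}.
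$$

Each of the last $m+1$ terms is a function of $x$ times a function of $y$. Hence $\widetilde u\in\mathcal S_{k+m+1}$.

Fix $(x,y)$ and let $\Delta=\widetilde u-u$. The $m$ random summands are independent and lie in $[-G/m,G/m]$. Their sum has mean $\langle U,V\rangle$. Thus $\mathbf E\Delta=-G^2/(2m)$, and Hoeffding's lemma gives

$$
\mathbf Ee^\Delta\le\exp\Big(m\,\frac{(2G/m)^2}{8}-\frac{G^2}{2m}\Big)=1.
$$

The identity $\ell(u+\Delta,h)=\ell(u,h)+e^u(e^\Delta-1)-r\Delta$ now yields

$$
\mathbf E\,\ell(\widetilde u,h)\le\ell(u,h)+\frac{\alpha G^2}{2m}.
$$

Integrate over $(x,y)$ using Tonelli's theorem, and choose a realization whose risk is at most the mean. ∎

*Proof of Theorem 4.1.* For (2), we may assume $\sum_i\sigma_i<\infty$. Take

$$
u_0=h_k,\qquad U=(\sqrt{\sigma_i}\,\psi_i)_{i>k},\qquad V=(\sqrt{\sigma_i}\,\phi_i)_{i>k}.
$$

Then $\mathbb E\|U\|^2=\mathbb E\|V\|^2=\sum_{i>k}\sigma_i$, so $U,V\in\ell_2$ almost everywhere. The series $\langle U,V\rangle$ converges almost everywhere and agrees with its $L_2$ limit $h-h_k$. Hence $\mathcal R(u)=0$, and Lemmas A.1 and A.3 give (2).

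For (3), keep only the coordinates $k<i\le N$. Then $u=h_N$, and (4) gives $\mathcal R(u)\le\frac12\max\{\alpha,e^b\}\sum_{i>N}\lambda_i$. If $N=k$, use $h_k$ without compression. ∎

*Proof of Corollary 4.2.* The zero score handles bounded $D$, by (4). For polynomial decay, take $k=\lfloor D/2\rfloor$ in (2) and use $\sum_{i>k}\sigma_i\lesssim D^{1-\gamma/2}$.

In the other case, take $k=D-1-\lceil D^{1-\beta}\rceil$. Then $D^\beta-k^\beta=O(1)$, and comparison with integrals gives

$$
\sum_{i>k}\sigma_i\asymp D^{1-\beta}\sigma_D,\qquad\sum_{i>D}\lambda_i\asymp D^{1-\beta}\sigma_D^2.
$$

The claim follows from (2). ∎

### A.3 Proof of Proposition 4.3

Here and below, $\mathcal N(\sigma)$ is the number of singular values exceeding $\sigma$. The relation $\lambda_i\asymp i^{-\gamma}$ is equivalent to $\mathcal N(\sigma)\asymp\sigma^{-2/\gamma}$ as $\sigma\to0$.

*Proof.* Let $\delta=(\gamma-2)/8$. For $j\ge1$, put $\epsilon_j=j^{-\delta}/2$, $\pi_j=j^{-4\delta}/2$ and $w_j=cj^{-1-\delta}$, where $c$ is chosen so that $\sum_jw_j=1$.

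Let $\mathcal X=\mathcal Y$ consist of $0$ and disjoint closed intervals $I_{j,a,\xi}\subset(0,1]$, indexed by $a\in\{0,1\}$ and $\xi\in\{-1,1\}$, which tend to $0$ as $j\to\infty$. Both marginals are uniform on each interval. They give it mass $w_j\pi_j/2$ if $a=1$, and $w_j(1-\pi_j)/2$ if $a=0$. Set

$$
r=1+\epsilon_j\,\xi\xi'\max\{a,a'\}\quad\text{on }I_{j,a,\xi}\times I_{j,a',\xi'},
$$

and $r=1$ elsewhere. By sign symmetry, $r$ is a density ratio with these marginals. Its logarithm is continuous because $\epsilon_j\to0$.

On block $j$, we have $h=(b_j\xi\xi'-c_j)\max\{a,a'\}$, where

$$
b_j=\operatorname{artanh}\epsilon_j>c_j=-\tfrac12\log(1-\epsilon_j^2)>0.
$$

In orthonormal coordinates, the kernel $\max\{a,a'\}$ has the matrix

$$
\begin{pmatrix}\pi_j&\sqrt{\pi_j(1-\pi_j)}\\ \sqrt{\pi_j(1-\pi_j)}&0\end{pmatrix}.
$$

Its top eigenvalue $\mu_j\asymp\sqrt{\pi_j}$ exceeds the modulus of the other eigenvalue. The first coordinate of the corresponding unit eigenvector has square at least $1/2$. Block $j$ therefore contributes four singular values, of which the strictly largest is $w_jb_j\mu_j\asymp j^{-\gamma/2}$. It follows that $\lambda_i\asymp i^{-\gamma}$.

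Let $D\asymp j$ be the number of singular values that are at least $w_jb_j\mu_j$. Then $h_D$ retains exactly one component of block $j$. For $x\in I_{j,1,1}$, the function $h_D(x,\cdot)$ vanishes outside block $j$. On $I_{j,1,1}$, it equals a constant

$$
K_j\ge\frac{b_j\mu_j}{2\pi_j}\gtrsim j^\delta.
$$

The distribution $q_x\propto e^{h_D(x,\cdot)}P_{\mathcal Y}$ thus gives the complement of block $j$ mass at most $2e^{-K_j}/(w_j\pi_j)$. Its true conditional mass is $1-w_j$. By the data processing inequality, for large $j$,

$$
\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q_x\big)\ge(1-w_j)\Big(K_j-\log\frac2{w_j\pi_j}\Big)-\log2\gtrsim j^\delta.
$$

The first bracket in (5) is this KL divergence, and it is nonnegative for every $x$. The excess risk is therefore $\gtrsim w_j\pi_jj^\delta\asymp D^{-\gamma/2}$. ∎

## Appendix B. Proof of Theorem 5.1

A *finite kernel* is a function $A$ on a product of two finite probability spaces whose atoms have positive mass. Its singular values $\sigma_i(A)$ are those of the associated integral operator. Define

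$$
e_R(A)=\inf_{\operatorname{rank}M\le R}\mathbb E\,\Psi(M-A).
$$

We use the elementary inequality $\Psi(v)\ge\frac13\min\{v^2,|v|\}$. Splitting at $|v|=1$ and applying Cauchy–Schwarz gives

$$
\mathbb E|v|\le\sqrt{3\,\mathbb E\Psi(v)}+3\,\mathbb E\Psi(v)\le4\sqrt{\mathbb E\Psi(v)}\qquad\text{if }\mathbb E\Psi(v)\le\tfrac12. \tag{6}
$$

### B.1 From finite kernels to a continuous density

**Lemma B.1.** *Let $A_j$ be finite kernels with $\|A_j\|_\infty\le\frac14\log\alpha$ and $\|A_j\|_\infty\to0$. Let $w_j>0$ satisfy $\sum_jw_j\le1$. There is a continuous density $p$ on $[0,1]^2$, with uniform marginals and $1/\alpha\le p\le\alpha$, such that*

$$
\Big|\mathcal N(\sigma)-\#\{(j,i):\tfrac23w_j\sigma_i(A_j)>\sigma\}\Big|\le2\quad\text{for all }\sigma>0, \tag{7}
$$

$$
\mathcal A_D\ge\frac{\tau w_j^2}{4\alpha}\,e_{D+3}(A_j)\quad\text{for all }j,D. \tag{8}
$$

*Proof.* To each row $v$ of $A_j$, assign an open interval $I_{j,v}\subset[0,1]$ whose length is $w_j$ times the probability of that row. Choose all these intervals disjoint. Choose intervals $I'_{j,v'}$ for the columns in the same way.

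Let $\chi_I$ be the continuous function that equals $1$ on the middle half of $I$, vanishes outside $I$, and is linear on the two remaining quarters. Then $\int\chi_I^2=\frac23|I|$. Define

$$
H(x,y)=\sum_j\sum_{v,v'}A_j(v,v')\,\chi_{I_{j,v}}(x)\,\chi_{I'_{j,v'}}(y).
$$

The intervals are disjoint and $\|A_j\|_\infty\to0$. Hence the series converges uniformly, $H$ is continuous, and $|H|\le\frac14\log\alpha$. The nonzero singular values of $H$ are the nonzero numbers $\frac23w_j\sigma_i(A_j)$.

A measurable kernel bounded between positive constants can be made doubly stochastic by multiplying it by positive functions of $x$ and of $y$ (Hobby and Pyke, 1965). Thus some $p=e^{H(x,y)+a(x)+b(y)}$ has uniform marginals. The equation $e^{-a(x)}=\int e^{H(x,y)+b(y)}dy$ and its counterpart show that $a$ and $b$ have continuous versions. The PMI differs from $H$ by a kernel of rank at most two, which proves (7).

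The bound on $H$ gives

$$
\alpha^{-1}p(x,y')p(x',y)\le p(x,y)p(x',y')\le\alpha\,p(x,y')p(x',y).
$$

Integrating over $(x',y')$ yields $1/\alpha\le p\le\alpha$.

Finally, let $u\in\mathcal S_{D+1}$ and $M=u-a-b\in\mathcal S_{D+3}$. Then $\mathcal R(u)\ge\alpha^{-1}\mathbb E\Psi(M-H)$. Choose an independent uniform point from the middle half of each row and column interval of block $j$. On these points, $H$ equals $A_j$ and $M$ has rank at most $D+3$. Averaging over the points gives

$$
e_{D+3}(A_j)\le4w_j^{-2}\,\mathbb E\Psi(M-H).
$$

Lemma A.1 now proves (8). ∎

### B.2 A kernel that is hard to approximate

**Lemma B.2.** *Let $1<\gamma<2$. There are $\delta\in(0,1/2)$ and $C_1>0$ such that, for every sufficiently large integer $t$, some finite kernel $A=A^{(t)}$ satisfies:*

1. *$\|A\|_\infty\le1/t$;*
2. *$\sigma_i(A)\le t^{C_1t}\,i^{-\gamma/2}$ for all $i\ge1$;*
3. *$e_R(A)\ge t^{-16t}$ for all integers $1\le R\le e^{\delta t^2/8}$.*

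*Proof.* Put $\theta=\gamma-1\in(0,1)$, and choose $\delta\in(0,1/2)$ with $(1-\delta)^2>\theta(1+2\delta)$. All estimates below are for $t$ sufficiently large in terms of $\gamma$ and $\delta$.

**Step 1: Construction.** Set

$$
n=\lceil e^{(1/2+\delta)t^2}\rceil,\qquad d=\lceil e^{5t}\rceil,\qquad m=\lceil4\delta^{-1}\log t\rceil,\qquad t_0=(1-\delta)t.
$$

There are unit vectors $y_1,\dots,y_n\in\mathbb R^d$ with $|\langle y_i,y_{i'}\rangle|\le e^{-2t}$ for $i\ne i'$. Indeed, independent normalized sign vectors fail this condition with probability at most $n^2\exp(-e^t/2)<1$, by Hoeffding's inequality.

Let $x\sim N(0,I_d)$, and let $y$ be independent and uniform on these vectors. Then $z=\langle x,y\rangle$ is standard normal. We regard functions of $z$ as kernels in $(x,y)$. Put

$$
Q(z)=t^{-1}(z/t_0)^m,
$$

and let $A$ be $Q(z)\mathbb I\{|z|\le t_0\}$ rounded toward zero to a multiple of $1/n$. Property 1 is immediate.

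Only finitely many distinct rows $A(x,\cdot)$ occur. Merging equal rows and discarding null classes gives a finite kernel with the same singular values. Every approximant of that finite kernel lifts to the Gaussian space with the same loss and no larger rank. It therefore suffices to work on the Gaussian space.

**Step 2: Spectral decay.** Since $2m\le t_0$, we have $|z/t_0|^{2m}\le e^{|z|-t_0}$ whenever $|z|\ge t_0$. Hence

$$
\mathbb E\big[Q^2\,\mathbb I\{|z|>t_0\}\big]\le e^{-t_0^2/2}\int_0^\infty e^{v-t_0v}dv\le e^{-t_0^2/2}.
$$

By the choice of $\delta$,

$$
\|A-Q\|_2\le e^{-t_0^2/4}+1/n\le n^{-\theta/2}. \tag{9}
$$

The kernel $Q$ has rank at most $d^m$, and $A$ has rank at most $n$. We claim that

$$
\sum_{l>i}\sigma_l(A)^2\le d^m\,i^{-\theta}\quad\text{for all }i\ge1.
$$

For $i<d^m$, use $\|A\|_2\le1$. For $d^m\le i<n$, use (9) and the Eckart–Young theorem. For $i\ge n$, the sum is zero.

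It follows that $\sigma_{2i}(A)^2\le d^mi^{-\gamma}$. By monotonicity and $\sigma_1(A)\le1$, we get $\sigma_i(A)\le3d^{m/2}i^{-\gamma/2}$ for all $i$. Since $m\log d=O(t\log t)$, property 2 holds.

**Step 3: A test kernel of small operator norm.** Define

$$
\Lambda(z)=\frac{\mathbb I\{t\le z\le t+1\}}{\mathbb P(t\le z\le t+1)}.
$$

Then $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=\|\Lambda\|_\infty\le e^{t^2/2+2t}$.

Let $H_j$ be the orthonormal Hermite polynomials. We use two standard facts (O'Donnell, 2014, Chapters 9 and 11).

- If $z,z'$ are standard jointly Gaussian with correlation $\varrho$, then $\mathbb E[H_j(z)H_l(z')]=\varrho^j\,\mathbb I\{j=l\}$.
- A polynomial $P$ of degree at most $t$ satisfies $\|P\|_q\le(q-1)^{t/2}\|P\|_2$ under Gaussian measure, for every $q\ge2$.

The recurrence $\sqrt{j+1}\,H_{j+1}=zH_j-\sqrt j\,H_{j-1}$ gives $|H_j(z)|\le(1+|z|)^j$. Thus the coefficients $c_j=\mathbb E[\Lambda H_j]$ satisfy $|c_j|\le(t+2)^j$. Write

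$$
\Lambda=\omega+W,\qquad\omega=\sum_{j\le t}c_jH_j,\qquad W=\sum_{j>t}c_jH_j.
$$

With $q=t^2$, the second fact gives

$$
\|\omega\|_2\le\|\omega\|_q\le2t^t(t+2)^t\le t^{3t}. \tag{10}
$$

Consider the Gram matrix $\Gamma_{ii'}=\mathbb E_x[W(\langle x,y_i\rangle)W(\langle x,y_{i'}\rangle)]$. Its diagonal entries are at most $\mathbb E\Lambda^2$. For $i\ne i'$, the first fact gives

$$
|\Gamma_{ii'}|\le\sum_{j>t}\big((t+2)^2e^{-2t}\big)^j\le e^{-t^2}.
$$

The integral operator with kernel $W$ has squared norm $\|\Gamma\|/n$. Bounding $\|\Gamma\|$ by its largest absolute row sum yields

$$
\|W\|_{\rm op}^2\le e^{-\delta t^2+2t}+e^{-t^2}\le e^{-\delta t^2/2}. \tag{11}
$$

**Step 4: Reduction to a bounded approximant.** Let $\varepsilon=t^{-16t}$ and $R\le e^{\delta t^2/8}$. Suppose, for a contradiction, that some $M_0$ of rank at most $R$ has $\mathbb E\Psi(M_0-A)\le\varepsilon$. By (6) and property 1, $\|M_0\|_1\le1$.

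Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the row space of $M_0$ with the norm $\mathbb E_y|\cdot|$. We obtain $M_0=\sum_if_i(x)g_i(y)$ with at most $R$ terms, where

$$
\mathbb E|g_i|=1,\qquad|f_i(x)|\le F(x):=\mathbb E_y|M_0(x,y)|.
$$

Put $G=R^{-1}\sum_i|g_i|$ and

$$
M=M_0\,\mathbb I\{F(x)\le1/\varepsilon\}\,\mathbb I\{G(y)\le1/\varepsilon\}.
$$

Then $M$ has rank at most $R$, and $|M|\le R\varepsilon^{-2}$. Since $\mathbb EF\le1$ and $\mathbb EG\le1$, the discarded set has probability at most $2\varepsilon$. On that set, $\Psi(M-A)=\Psi(-A)\le1$. Using (6) again,

$$
\mathbb E\Psi(M-A)\le3\varepsilon,\qquad\|M-A\|_1\le7\sqrt\varepsilon,\qquad\|M-A\|_\infty\le e^{t^2}. \tag{12}
$$

**Step 5: The contradiction.** Since $Q$ has degree $m\le t$, we have $\mathbb E[Q\omega]=\mathbb E[Q\Lambda]$. Therefore

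$$
\mathbb E[M\Lambda]=\mathbb E[Q\Lambda]+\mathbb E[(A-Q)\omega]+\mathbb E[(M-A)\omega]+\mathbb E[MW].
$$

The first term is at least $t^{-1}(1-\delta)^{-m}\ge t^{-1}e^{\delta m}\ge t^3$.

By (9) and (10), the second term has modulus at most $n^{-\theta/2}t^{3t}\le1$.

For the third term, Hölder's inequality with $q=t^2$, together with (10) and (12), gives

$$
|\mathbb E[(M-A)\omega]|\le\|M-A\|_1^{1-1/q}\,\|M-A\|_\infty^{1/q}\,\|\omega\|_q\le(7\sqrt\varepsilon)^{1/2}\,e\,t^{3t}\le1.
$$

For the fourth term, the singular values of $M$ sum to at most $\sqrt R\,\|M\|_2$. By (11),

$$
|\mathbb E[MW]|\le R^{3/2}\varepsilon^{-2}e^{-\delta t^2/4}\le t^{32t}e^{-\delta t^2/16}\le1.
$$

Thus $\mathbb E[M\Lambda]\ge t^3-3$.

On the other hand, (12) and $|A|\le1$ imply $\mathbb Ee^M\le e(1+7\sqrt\varepsilon+3\varepsilon)\le e^2$. Jensen's inequality for the probability density $\Lambda$ gives

$$
\mathbb E[M\Lambda]\le\log\mathbb E[\Lambda e^M]\le t^2/2+2t+2.
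$$

The two bounds are incompatible for large $t$. This proves property 3. ∎

### B.3 Completion of the proof

*Proof of Theorem 5.1, part 1.* For $j\ge1$, let $w_j=\epsilon_j=c\,2^{-j(\gamma-2)/4}$. Let $A_j$ be $\epsilon_j$ times the identity matrix of order $2^j$, with uniform weights. Choose $c\in(0,1)$ small enough for Lemma B.1.

The scaled singular values $w_j\sigma_i(A_j)$ equal $c^22^{-j\gamma/2}$, with multiplicity $2^j$. By (7), $\lambda_i\asymp i^{-\gamma}$.

Let $M$ have rank at most $R$, and suppose that exactly $l$ entries of $M-A_j$ exceed $1$ in modulus. Replacing these entries of $M$ by those of $A_j$ raises the rank by at most $l$. By the Eckart–Young theorem, the squares of the other entries of $M-A_j$ sum to at least $\epsilon_j^2(2^j-R-l)$. Each of the $l$ large entries has $\Psi\ge1/3\ge\epsilon_j^2/3$. Hence

$$
e_R(A_j)\ge\frac{\epsilon_j^2(2^j-R)}{3\cdot4^j}.
$$

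Choose $j$ with $2(D+3)\le2^j<4(D+3)$. Then (8) gives $\mathcal A_D\gtrsim w_j^2\epsilon_j^22^{-j}\asymp D^{1-\gamma}$. ∎

*Proof of Theorem 5.1, part 2.* We apply Lemma B.1 to the union of two families.

The first family fixes the order of the spectrum. Let $w_j=\epsilon_j=c\,2^{-j(\gamma-1)/4}$, and take $\epsilon_j$ times a Hadamard matrix of order $2^j$, with uniform weights. The scaled singular values again equal $c^22^{-j\gamma/2}$, with multiplicity $2^j$. This family contributes $\asymp\sigma^{-2/\gamma}$ to the count in (7).

The second family consists of the kernels $A^{(t)}$ of Lemma B.2 for $t\ge t_1$, with weights $w'_t=t^{-(C_1+1)t}$. By property 2, its contribution to the count is at most

$$
\sum_{t\ge t_1}(t^{-t}/\sigma)^{2/\gamma}\lesssim\sigma^{-2/\gamma}.
$$

For small $c$ and large $t_1$, the hypotheses of Lemma B.1 hold. The resulting density has $\lambda_i\asymp i^{-\gamma}$.

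Given a large $D$, take $t=\lceil\sqrt{8\delta^{-1}\log(D+3)}\,\rceil$. By (8) and property 3,

$$
\mathcal A_D\ge\frac\tau{4\alpha}\,t^{-(2C_1+18)t}\ge\exp\big(-C\sqrt{\log D}\,\log\log D\big).
$$

This completes the proof. ∎

## Appendix C. Proof of Theorem 5.2

We first modify the spectral truncation so that it is bounded above.

**Lemma C.1.** *For $J\ge4\log\alpha$, the kernel $F=h_N-h_N^2/J$ satisfies*

$$
\mathcal R(F)\le\frac{e^{J/4}}2\sum_{i>N}\lambda_i+\frac{\alpha\|h\|_2^2}{J}.
$$

*Proof.* Let $G=\min\{h_N,J/4\}$. Then $F\le G\le h_N$. Since $h\le J/4$, we also have $|G-h|\le|h_N-h|$. By (4),

$$
\ell(F,h)=\ell(G,h)+(e^F-e^G)+r(G-F)\le\frac{e^{J/4}}2(h_N-h)^2+\frac{\alpha h_N^2}J.
$$

Taking expectations proves the claim. ∎

*Proof of Theorem 5.2.* By Lemma A.1 and (4), it suffices to bound $\rho_D$ for large $D$.

For $1<\gamma<2$, take $N=\lfloor\sqrt{D/2}\rfloor$ and $J=(\gamma-1)\log N$. Then $F$ has rank at most $N+N^2\le D$. Lemma C.1 gives

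$$
\rho_D\lesssim N^{-3(\gamma-1)/4}+1/J\lesssim1/\log D.
$$

For $\gamma=2$, take $J=D^{1/5}$ and $N=\lceil e^J\rceil$. Then $\mathcal R(F)\lesssim1/J$ and $\nu:=\sum_{i\le N}\sigma_i\lesssim J$. Let $U,V$ be the vectors $(\sqrt{\sigma_i}\psi_i)_{i\le N}$ and $(\sqrt{\sigma_i}\phi_i)_{i\le N}$, each set to zero where its squared norm exceeds $J\nu$. Put

$$
F'=\langle U,V\rangle-\langle U,V\rangle^2/J.
$$

By Markov's inequality, $F'=F$ outside a set of probability at most $2/J$, on which $F'=0$. Hence (4) gives $\mathcal R(F')\lesssim1/J$.

Moreover, $F'=\langle\widetilde U,\widetilde V\rangle$, where

$$
\widetilde U=(U,\ J^{-1/2}U\otimes U),\qquad\widetilde V=(V,\ -J^{-1/2}V\otimes V).
$$

We have $\mathbb E\|\widetilde U\|^2\le\nu+J^{-1}\mathbb E\|U\|^4\le\nu+\nu^2\lesssim J^2$, and likewise for $\widetilde V$. Lemma A.3 with $k=0$ and $m=D-1$ yields

$$
\rho_D\lesssim\frac1J+\frac{J^4}D\lesssim D^{-1/5}.
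$$

This completes the proof. ∎
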